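\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{frontmatter}

\title{Finite-sample self-normalized deviation inequalities for arbitrary distributions, with application to Hotelling's statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\xi_1,\dots,\xi_n$ be i.i.d.\ random vectors in $\RR^d$, let $\beta>1$, and put
$$W_n=\sup_{\theta}\ \sum_{i=1}^n\ip{\theta}{\xi_i}\Big/\Big(\sum_{i=1}^n|\ip{\theta}{\xi_i}|^\beta\Big)^{1/\beta}.$$
For $3d\le x^{\beta/(\beta-1)}\le n$ we bound $\PP(W_n\ge x)$ from above and below in terms of Shao's large deviation rate $\lambda$. No moment, symmetry or regularity condition is imposed, and the constants depend only on $\beta$. The upper bound rests on a comparison inequality for independent, not necessarily identically distributed vectors. It removes the supremum at the cost of $d$ observations, and this number is optimal. For $\beta=2$ and $Cd\le x^2\le n/2$, every law other than the point mass at $0$ satisfies
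$$\big|\ln\PP(W_n\ge x)+L\big|\le C\Big(1+\frac{L}{x^2}\Big)\,d\ln\frac{x^2}{d},\qquad L=n\lambda(x^2/n),$$
with an absolute constant $C$. We deduce large and moderate deviation theorems in growing dimension, and two-sided bounds for the statistics of Student and Hotelling.
\end{abstract}

\begin{keyword} Self-normalized sums; Chernoff bounds; Hotelling's statistic; growing dimension
\MSC Primary 60E15; 60F10; secondary 62H15
\end{keyword}

\end{frontmatter}

\section{Introduction}

Let $\xi_1,\dots,\xi_n$ be independent random vectors in $\RR^d$. Fix $\beta>1$ and let $q=\beta/(\beta-1)$. Write
$$S_n=\sum_{i=1}^n\xi_i,\qquad V_n(\theta)=\Big(\sum_{i=1}^n|\ip{\theta}{\xi_i}|^\beta\Big)^{1/\beta},\qquad W_n=\sup_{\theta\in\Theta}\frac{\ip{\theta}{S_n}}{V_n(\theta)},$$
with $0/0=0$. Throughout, either $\Theta=\RR^d$, or $d=1$ and $\Theta=[0,\infty)$. In the second case $W_n$ is the positive part of the usual self-normalized sum. In the first case, with $\beta=2$, it is an increasing function of Hotelling's statistic. For identically distributed vectors, define
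\begin{equation}\label{rate}
\lambda(s)=\inf_{\theta\in\Theta}\ \sup_{t\ge0}\Big\{ts-\ln\EE\, e^{t\psi(\ip{\theta}{\xi_1})}\Big\},\qquad \psi(u)=qu-(q-1)|u|^\beta.
\end{equation}
Since $\psi\le\psi(1)=1$, the expectation is finite for every law. The function $\lambda$ is nondecreasing, with values in $[0,\infty]$.

After a change of variables, the large deviation theorem of Shao \cite{S97} reads as follows. If $d=1$, $\Theta=[0,\infty)$, and $\xi_1$ has no atom at $0$ and is either centered or has $\EE|\xi_1|^\beta=\infty$, then
\begin{equation}\label{shao}
\lim_{n\to\infty}\frac1n\ln\PP\big(W_n\ge(sn)^{1/q}\big)=-\lambda(s),\qquad 0<s<1.
\end{equation}
For $\beta=2$ and $d=1$, Jing, Shao and Zhou \cite{JSZ08} identified the moderate deviation exponent for laws in the centered Feller class. Dembo and Shao \cite{DS06} obtained large and moderate deviations for Hotelling's statistic in fixed dimension, the latter in the generalized domain of attraction of the normal law. Bercu, Gassiat and Rio \cite{BGR02} treated self-normalized empirical processes under bracketing conditions. With moments of order greater than two, precise estimates are available in the zone of normal or chi-square approximation; see \cite{JSW03,LS13} and the recent papers \cite{JLWZ26,LSSX26}.

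A limit such as (\ref{shao}) gives no information about a sample of a given size. For ordinary sums this information is supplied by Chernoff's inequality, which holds for every $n$ and has the exponent of Cram\'er's theorem. Fan \cite{F16} sought bounds of this kind for self-normalized sums. For symmetric real variables and $\beta\ge2$, he showed that the one-sided tail, even for the maximum of the partial sums, is at most an explicit quantity $B_n(\beta,x)$.\footnote{The bound is stated in \cite{F16} for all $\beta>1$, but the restriction $\beta\ge2$ is needed. If $\xi_1=\pm1$ and $\xi_i=\pm n^{-2}$ for $i\ge2$, the one-sided tail at $x=1/2$ tends to $1/2$, whereas $B_n(\beta,1/2)\to0$ for $\beta<2$.} In our notation, $B_n(\beta,x)=\exp\{-n\lambda(x^q/n)\}$ with $\lambda$ computed for the Rademacher law. This raises a question: does \emph{every} law obey a finite-sample inequality with its \emph{own} rate (\ref{rate})? The infimum in (\ref{rate}) runs over all scales and all directions, and a heavy-tailed law may charge arbitrarily many of them. A direct union bound therefore gives constants that depend on the law.

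We show that the answer is yes, provided the level $x^q$ is lowered by slightly more than $d$ and a prefactor independent of the law is allowed. We also prove a matching lower bound. For $\beta=2$ the two bounds determine $\ln\PP(W_n\ge x)$, uniformly over all laws, from $x^2$ of order $d$ up to $x^2$ of order $n$. When $n\lambda(x^2/n)=O(x^2)$, the error is $O(d\ln(x^2/d))$, an order that already occurs for Gaussian samples.

Section \ref{sec2} contains the statements, examples concerning their sharpness, and the statistical application. Section \ref{sec3} contains the proofs.

\section{Main results}\label{sec2}

For $A,B>0$, the maximum of $qbA-(q-1)b^\beta B$ over $b\ge0$ is $A^q/B^{q-1}$. Hence, as in \cite{S97},
\begin{equation}\label{var}
W_n^q=\sup_{\theta\in\Theta}Z(\theta),\qquad\text{where}\quad Z(\theta)=\sum_{i=1}^n\psi(\ip{\theta}{\xi_i}).
\end{equation}
Our first theorem compares this supremum with the sum at one deterministic $\theta$, after $d$ observations have been deleted.

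\begin{theorem}\label{th1}
Let $\xi_1,\dots,\xi_n$ be arbitrary independent random vectors in $\RR^d$, with $n>d$. Put
$$p(y)=\max_{I\subset\{1,\dots,n\},\ |I|=d}\ \sup_{\theta\in\Theta}\ \PP\Big(\sum_{i\notin I}\psi(\ip{\theta}{\xi_i})\ge y\Big).$$
Then for all $x>0$, $\varepsilon\in(0,1)$ and integers $k\ge2$,
\begin{equation}\label{main}
\PP(W_n\ge x)\le\Big(\frac{C_\beta\,k}{\varepsilon}\Big)^d\ p\big((1-\varepsilon)x^q-d\big)^{1-1/k},
\end{equation}
where $C_\beta$ depends only on $\beta$. For $\beta=2$, the first factor can be replaced by $2(2k/\sqrt\varepsilon)^d$.
\end{theorem}

For $y>0$, the event in the definition of $p(y)$ implies that the self-normalized sum of the real variables $\ip{\theta}{\xi_i}$, $i\notin I$, is at least $y^{1/q}$. Thus (\ref{main}) carries any one-dimensional self-normalized inequality, valid for all these projections, over to dimension $d$. A version for the maximum of the partial sums is noted after the proof.

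The number $d$ subtracted from the level in (\ref{main}) is optimal. To see this, let $e_1,\dots,e_d$ be the standard basis, and let the $\xi_i$ be uniformly distributed on the $4dM$ points
$$\pm2^je_l,\qquad 1\le j\le2M,\quad 1\le l\le d.$$
The function $\psi^+$ is at most $q|u|$ and vanishes outside a bounded interval. So $\sum_j\psi^+(c2^j)$ is bounded uniformly in $c\in\RR$. Since $M^{\psi}\le1+M\psi^+$, there is a constant $C\geq 1$ depending only on $\beta$ such that $\EE M^{\psi(\ip{\theta}{\xi_1})}\le C$ for all $\theta$. Consequently
\begin{equation}\label{ex1}
p(y)\le C^nM^{-y}\qquad\text{and}\qquad\lambda(s)\ge s\ln M-\ln C.
\end{equation}
Now fix an integer $m\in[d,n]$, and consider the following event: $\xi_l\in\{2^je_l:j>M\}$ for each $l\le d$; $\xi_i=\xi_1$ for $d<i\le m$; and every other observation has the form $2^je_l$ with $j\le M$. On this event, choose $\theta$ with $\ip{\theta}{\xi_l}=1$ for $l\le d$. The first $m$ terms of $Z(\theta)$ then equal $1$, and the others are nonnegative. Therefore
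\begin{equation}\label{ex2}
\PP(W_n^q\ge m)\ge(4d)^{-n}M^{-(m-d)}.
\end{equation}
Take $\varepsilon$ small and $k$ large, and let $M\to\infty$. By (\ref{ex1}) and (\ref{ex2}), inequality (\ref{main}) fails at the level $(1-\varepsilon)x^q-d'$ for every real $d'<d$, whatever law-independent prefactor is used.

For identically distributed vectors, we obtain a finite-sample form of (\ref{shao}) in both directions.

\begin{theorem}\label{th2}
Let $\xi_1,\dots,\xi_n$ be i.i.d.\ with an arbitrary law on $\RR^d$. Let $x>0$ and $z=x^q$. If $3d\le z\le n$, then
\begin{equation}\label{up}
\PP(W_n\ge x)\le\Big(\frac zd\Big)^{C_\beta d}\exp\Big\{-\Big(1-\frac{2d}z\Big)\,n\lambda\Big(\frac{z-2d}n\Big)\Big\},
\end{equation}
where $C_\beta$ depends only on $\beta$. If $z\ge1$, then with $w=9+2\ln(1+z)$,
\begin{equation}\label{low}
\PP(W_n\ge x)\ge e^{-3w}\exp\Big\{-\Big(1+\frac wz\Big)\,n\lambda\Big(\frac{z+w}n\Big)\Big\}.
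\end{equation}
\end{theorem}

Call the law \emph{nontrivial} if $\PP(\ip{\theta}{\xi_1}>0)>0$ for some $\theta\in\Theta$. Otherwise $W_n=0$ almost surely. For a nontrivial law, we can scale $\theta$ so that $1$ lies in the support of $\ip{\theta}{\xi_1}$. Then $\lambda(s)\le-\ln\PP(\psi(\ip{\theta}{\xi_1})\ge s)<\infty$ for all $s<1$.

When $\beta=2$, the function $\lambda$ satisfies a Lipschitz-type estimate that is uniform over all laws (Lemma \ref{lip}). This lets us use the same argument of $\lambda$ in both bounds.

\begin{theorem}\label{th3}
Let $\beta=2$ and $s_0\in(0,1)$. There is a constant $C$, depending only on $s_0$, with the following property. If $\xi_1,\dots,\xi_n$ are i.i.d.\ with any nontrivial law on $\RR^d$, and $x>0$ satisfies $Cd\le x^2\le s_0n$, then
\begin{equation}\label{two}
\big|\ln\PP(W_n\ge x)+L\big|\le C\Big(1+\frac L{x^2}\Big)\,d\ln\frac{x^2}d,\qquad\text{where}\quad L=n\lambda\Big(\frac{x^2}n\Big).
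\end{equation}
\end{theorem}

Errors of both orders $d\ln(x^2/d)$ and $dL/x^2$ do occur. For standard Gaussian vectors and $\Theta=\RR^d$, we have $\lambda(s)=-\frac12\ln(1-s)$. Letting $n\to\infty$ with $x$ and $d\ge3$ fixed gives $L\to x^2/2$ and
$$\PP(W_n\ge x)\to\PP(\chi_d^2\ge x^2)\ge\frac{(x^2/2)^{d/2-1}}{\Gamma(d/2)}\,e^{-x^2/2}\ge\Big(\frac{x^2}d\Big)^{d/2-1}e^{-x^2/2}.$$
For the symmetric law in (\ref{ex1}) and (\ref{ex2}), with $x^2=m<n$,
\begin{equation}\label{ex3}
\ln\PP(W_n\ge x)+L\ge\Big(\frac d{x^2}-o(1)\Big)L,\qquad M\to\infty.
\end{equation}
We do not know whether the logarithm is needed in the term containing $L$.

Since the constants do not depend on the law, both the law and the dimension may change with $n$.

\begin{corollary}\label{co1}
For each $n$, let the sample be i.i.d.\ from a nontrivial law on $\RR^{d_n}$, with rate function $\lambda_n$.

\emph{(i)} Let $\beta>1$ and $d_n=o(n)$. Suppose that $\lambda_n$ converges pointwise on $(0,1)$ to a finite function $\lambda_\infty$. Then at every continuity point $s\in(0,1)$ of $\lambda_\infty$,
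$$\lim_{n\to\infty}\frac1n\ln\PP\big(W_n\ge(sn)^{1/q}\big)=-\lambda_\infty(s).$$

\emph{(ii)} Let $\beta=2$, and let $x_n>0$ satisfy $d_n=o(x_n^2)$ and $\limsup x_n^2/n<1$. Then
$$\ln\PP(W_n\ge x_n)=-(1+o(1))\,n\lambda_n(x_n^2/n)+o(x_n^2).$$
If the laws are symmetric, the term $o(x_n^2)$ can be omitted.
\end{corollary}

By (\ref{ex3}), the condition $d_n=o(x_n^2)$ in (ii) cannot be relaxed to $d_n\le cx_n^2$ for any $c>0$, even for symmetric laws. As an example for (i), take nonzero symmetric $\alpha$-stable vectors with $\alpha$ fixed. All their nonzero projections have the same law up to scale. Hence the rate in any dimension $d_n=o(n)$ is the one-dimensional rate, whatever the spectral measure.

We turn to the statistical application. For $n\ge2$, let $\overline\xi_n=S_n/n$ and
$$T_n=\sup_{\theta\in\Theta}\frac{\sqrt n\,\ip{\theta}{\overline\xi_n}}{\widehat\sigma(\theta)},\qquad\widehat\sigma(\theta)^2=\frac1{n-1}\sum_{i=1}^n\ip{\theta}{\xi_i-\overline\xi_n}^2,$$
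where $0/0=0$ and $a/0=\pm\infty$ according to the sign of $a\neq0$. For $\Theta=[0,\infty)$, this is the positive part of Student's $t$-statistic. For $\Theta=\RR^d$, the square $T_n^2$ is Hotelling's statistic whenever the sample covariance matrix is invertible. Applying the identity of Efron \cite{E69} in each direction gives, with $\beta=2$ and $y>0$,
\begin{equation}\label{efron}
\{T_n\ge y\}=\Big\{W_n^2\ge\frac{ny^2}{n+y^2-1}\Big\}.
\end{equation}

\begin{theorem}\label{th4}
Let $\beta=2$ and $A>0$. There is a constant $C$, depending only on $A$, such that for every i.i.d.\ sample of size $n\ge2$ from a nontrivial law on $\RR^d$, and every $y>0$ with $Cd\le y^2\le An$,
$$\big|\ln\PP(T_n\ge y)+L\big|\le C\Big(1+\frac L{y^2}\Big)\,d\ln\frac{y^2}d,\qquad\text{where}\quad L=n\lambda\Big(\frac{y^2}{n+y^2-1}\Big).$$
\end{theorem}

\section{Proofs of Theorems}\label{sec3}

To prove Theorem \ref{th1}, we replace the supremum over $\theta$ by an integral, as in the pseudo-maximization method of de la Pe\~na, Klass and Lai \cite{PKL07}. We integrate against Lebesgue measure, so the normalizing factor is random and may have no moments. We split it over $d$-element subsets of the sample, using determinantal weights of the kind that occur in volume sampling \cite{DRVW06}. Each resulting piece is a decreasing function of the set of remaining observations, and this controls its conditional moments. The pieces are summed by a random subsampling argument in the manner of Clarkson and Shor \cite{CS89}. Deleting observations at the cost of one unit of level each is a standard device for self-normalized sums; see \cite{JSW03}.

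We use two published inequalities.

\smallskip
\noindent\emph{The Brascamp--Lieb inequality, in Ball's form} \cite{B91}. If unit vectors $u_i\in\RR^d$ and numbers $c_i>0$ satisfy $\sum_ic_iu_iu_i^\top=\mathrm{Id}$, then every integrable $f\ge0$ on $\RR$ satisfies
$$\int_{\RR^d}\prod_if(\ip{\theta}{u_i})^{c_i}\,d\theta\le\Big(\int_\RR f\Big)^d.$$

\noindent\emph{Feige's inequality} \cite{F06}. If $X_1,\dots,X_n$ are independent and nonnegative with $\EE X_i\le1$, then $\PP(\sum_iX_i<\sum_i\EE X_i+1)\ge1/13$.

\smallskip
The first lemma combines the change of basis of Lewis \cite{L78} with Ball's volume estimate.

\begin{lemma}\label{vol}
There are numbers $0<\kappa_-\le\kappa_+$, depending only on $d$ and $\beta$, with $\kappa_+/\kappa_-\le C_\beta^d$, for which the following holds. For a finite family $(x_i)$ spanning $\RR^d$, put
$$\|\theta\|^\beta=\sum_i|\ip{\theta}{x_i}|^\beta,\qquad D=\sum_{|I|=d}|\det(x_i)_{i\in I}|^\beta.$$
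Then $\kappa_-\le D^{1/\beta}\,\mathrm{vol}\{\theta:\|\theta\|\le1\}\le\kappa_+$. For $\beta=2$ one can take $\kappa_-=\kappa_+$.
\end{lemma}

\noindent\emph{Proof.} Discard the zero vectors. The product to be estimated does not change when an invertible linear map $T$ is applied to all the $x_i$. Since the family spans $\RR^d$, the function $\sum_i|Tx_i|^\beta$ attains its minimum on $\{\det T=1\}$. Differentiating along $e^{vA}T$ with $\mathrm{tr}\,A=0$ shows that, at the minimum, $\sum_i|Tx_i|^{\beta-2}(Tx_i)(Tx_i)^\top$ is a multiple of the identity. After rescaling, we may therefore assume
$$x_i=c_i^{1/\beta}u_i,\qquad|u_i|=1,\qquad\sum_ic_iu_iu_i^\top=\mathrm{Id},\qquad\sum_ic_i=d.$$

Put $c_I=\prod_{i\in I}c_i$ and $\delta_I=|\det(u_i)_{i\in I}|\le1$. Then $D=\sum_Ic_I\delta_I^\beta$. The Cauchy--Binet formula gives $\sum_Ic_I\delta_I^2=1$, and $\sum_Ic_I\le d^d/d!\le e^d$. For $\beta\le2$ it follows that $1\le D\le e^d$. For $\beta\ge2$ it follows that $D\le1$ and, by H\"older's inequality, $1\le D^{2/\beta}e^d$. In both cases $e^{-d}\le D^{1/\beta}\le e^d$.

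Next, let
$$J=\int_{\RR^d}e^{-\|\theta\|^\beta}d\theta=\Gamma(1+d/\beta)\,\mathrm{vol}\{\theta:\|\theta\|\le1\}.$$
The Brascamp--Lieb inequality with $f(v)=e^{-|v|^\beta}$ gives $J\le2^d$. A standard Gaussian vector $g$ has density at most $1$, so by Jensen's inequality
$$J\ge\EE e^{-\|g\|^\beta}\ge\exp\{-d\,\EE|g_1|^\beta\}.$$
Together these estimates prove the first claim. For $\beta=2$, the norm is Euclidean after the change of basis and $D=1$, which proves the second. \hfill\qed

\medskip
\noindent\emph{Proof of Theorem \ref{th1}.} Put $z=x^q$, $r=z^{1/\beta}$ and $y=(1-\varepsilon)z$. Let
$$a=\frac{\varepsilon}{(q-1)(2^\beta-1)}\quad\text{if }\beta\ne2,\qquad a=\sqrt\varepsilon\quad\text{if }\beta=2.$$
Since $(q-1)(2^\beta-1)\ge(q-1)\beta=q$, we have $a<1$.

The sample need not span $\RR^d$. We therefore fix $\sigma>0$ and add the deterministic vectors $\xi_{n+l}=\sigma e_l$, $1\le l\le d$. They do not enter $S_n$, $V_n$ or $Z$. Let $G=\{n+1,\dots,n+d\}$ and $N=\{1,\dots,n+d\}$. In this proof, $I$ ranges over the $d$-element subsets of $N$. For $G\subset A\subset N$, define
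$$\|\theta\|_A^\beta=\sum_{i\in A}|\ip{\theta}{\xi_i}|^\beta,\qquad\Delta_I=|\det(\xi_i)_{i\in I}|^\beta,\qquad D_A=\sum_{I\subset A}\Delta_I\ge\sigma^{d\beta},$$
and
$$F_A(\theta)=D_A^{-1/q}\,\one\{\|\theta\|_A\le2r\}.$$
Then $F_A(\theta)$ does not increase when $A$ is enlarged. By Lemma \ref{vol} and $1/q+1/\beta=1$,
\begin{equation}\label{intF}
\int_{\RR^d}F_A(\theta)\,d\theta\le\frac{(2r)^d\kappa_+}{D_A}.
\end{equation}

\emph{Step 1: from the supremum to an integral.} Let $E_\sigma$ be the event that some $\theta_0\in\Theta$ satisfies
$$V_n(\theta_0)\le r,\qquad\ip{\theta_0}{S_n}\ge z,\qquad\|\theta_0\|_N\le(2-a)r.$$
The last condition confines $\theta_0$ to a fixed compact set, so $E_\sigma$ corresponds to a closed set of samples. The ratio defining $W_n$ is a scale-invariant function of $(\ip{\theta}{\xi_i})_{i\le n}$, which ranges over a closed cone. Hence its supremum is attained. Since $xr=z$, the events $E_\sigma$ increase to $\{W_n\ge x\}$ as $\sigma\downarrow0$. It suffices to bound $\PP(E_\sigma)$ uniformly in $\sigma$.

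Suppose that $E_\sigma$ occurs, and let $\|\eta\|_N\le ar$. We claim that $Z\ge y$ at one or both of the points $\theta_0\pm\eta$. For $\beta\ne2$, choose the sign so that $\ip{\pm\eta}{S_n}\ge0$. By convexity, $(1+a)^\beta\le1+(2^\beta-1)a$, and so
$$Z(\theta_0\pm\eta)\ge qz-(q-1)(1+a)^\beta z\ge y.$$
For $\beta=2$, the average of $Z(\theta_0+\eta)$ and $Z(\theta_0-\eta)$ is $Z(\theta_0)-V_n(\eta)^2\ge(1-a^2)z=y$. This proves the claim.

Both points have $\|\cdot\|_N$-norm at most $2r$. If $\Theta=[0,\infty)$, then $S_n>0$, so any point with $Z>0$ belongs to $\Theta$. Thus, by Lemma \ref{vol},
$$\mathrm{vol}\{\theta\in\Theta:Z(\theta)\ge y,\ \|\theta\|_N\le2r\}\ge\tfrac12(ar)^d\kappa_-D_N^{-1/\beta}\qquad\text{on }E_\sigma.$$
Using $D_N^{1/\beta}=\sum_I\Delta_ID_N^{-1/q}$ and Tonelli's theorem, we obtain
\begin{equation}\label{step1}
\PP(E_\sigma)\le\frac2{(ar)^d\kappa_-}\sum_I\int_\Theta\EE\big[\Delta_I\,F_N(\theta)\,\one\{Z(\theta)\ge y\}\big]\,d\theta.
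\end{equation}

\emph{Step 2: conditional moments of $F_N$.} Color the indices $1,\dots,n$ independently and uniformly with $k$ colors, independently of the sample. Let $B_1,\dots,B_k$ be the color classes and $\mathcal B=(B_1,\dots,B_k)$. Fix $I$ and $\theta$, and write $\xi_I=(\xi_i)_{i\in I}$ and $A_j=G\cup I\cup B_j$.

By monotonicity, $F_N(\theta)^k\le\prod_jF_{A_j}(\theta)$. Given $\xi_I$ and $\mathcal B$, the factors are independent, because they depend on disjoint sets of the remaining observations. Hence
$$\EE[F_N(\theta)^k\,|\,\xi_I]^{1/k}\le\prod_{j=1}^k\EE[F_{A_j}(\theta)\,|\,\xi_I,\mathcal B]^{1/k}\le\frac1k\sum_{j=1}^k\EE[F_{A_j}(\theta)\,|\,\xi_I,\mathcal B].$$
Averaging over the coloring bounds the left side by $\EE[F_{A_1}(\theta)\,|\,\xi_I]$.

Choose a $d$-element set $I'\subset\{1,\dots,n\}$ containing $I\setminus G$. Since $\psi\le1$,
$$Z(\theta)\le d+\sum_{i\le n,\ i\notin I'}\psi(\ip{\theta}{\xi_i}),$$
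and the right side is independent of $\xi_I$. Therefore $\PP(Z(\theta)\ge y\,|\,\xi_I)\le p(y-d)$. The conditional H\"older inequality now gives
$$\EE\big[F_N(\theta)\one\{Z(\theta)\ge y\}\,\big|\,\xi_I\big]\le p(y-d)^{1-1/k}\,\EE[F_{A_1}(\theta)\,|\,\xi_I].$$
As $\Delta_I$ is a function of $\xi_I$, we may insert this in (\ref{step1}) and integrate using (\ref{intF}). The result is
\begin{equation}\label{step2}
\PP(E_\sigma)\le2\Big(\frac2a\Big)^d\frac{\kappa_+}{\kappa_-}\ p(y-d)^{1-1/k}\sum_I\EE\Big[\frac{\Delta_I}{D_{G\cup I\cup B_1}}\Big].
\end{equation}

\emph{Step 3: summation over $I$.} The event $\{I\subset G\cup B_1\}$ has probability at least $k^{-d}$. It is independent of the pair formed by the sample and $B_1\setminus I$. Consequently
$$\sum_I\EE\Big[\frac{\Delta_I}{D_{G\cup I\cup B_1}}\Big]\le k^d\,\EE\Big[\sum_{I\subset G\cup B_1}\frac{\Delta_I}{D_{G\cup B_1}}\Big]=k^d.$$
Substituting in (\ref{step2}) and letting $\sigma\downarrow0$ proves both assertions. \hfill\qed

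\medskip
The same proof bounds the tail of $\max_{j\le n}\sup_{\theta\in\Theta}\ip{\theta}{S_j}/V_n(\theta)$, provided the sum in the definition of $p$ is replaced by
$$\max_{j\le n}\ \sum_{i\notin I}\Big(q\ip{\theta}{\xi_i}\one\{i\le j\}-(q-1)|\ip{\theta}{\xi_i}|^\beta\Big).$$
Step 1 is then applied to an index $j$ at which the level is reached, and Step 2 uses only that each summand is at most $1$.

For the lower bound we need the elementary inequality
\begin{equation}\label{elem}
\ell^2\le(2+\ell^+)(\ell-1+e^{-\ell}),\qquad\ell\in\RR.
\end{equation}
For $\ell\le0$ it follows from the exponential series. For $\ell>0$ it is equivalent to $(2+\ell)e^{-\ell}\ge2-\ell$, that is, to $\tanh(\ell/2)\le\ell/2$.

For a real random variable $Y\le1$, write
$$K(t)=\ln\EE e^{tY},\qquad\lambda_Y(s)=\sup_{t\ge0}\{ts-K(t)\}.$$
On $(0,\infty)$ the derivative $K'$ is continuous and nondecreasing. Its limits are $\EE Y\in[-\infty,1]$ at $0$ and $\operatorname{ess\,sup}Y$ at infinity. The next lemma reverses Chernoff's inequality, uniformly in the law of $Y$. Related lower tail estimates for sums of nonnegative variables go back to Jain and Pruitt \cite{JP87}.

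\begin{lemma}\label{rev}
Let $Y_1,\dots,Y_n$ be independent copies of $Y\le1$. For $z\ge1$ and $w=9+2\ln(1+z)$,
$$\PP\Big(\sum_{i=1}^nY_i>z\Big)\ge\exp\Big\{-\Big(1+\frac wz\Big)\,n\lambda_Y\Big(\frac{z+w}n\Big)-3w\Big\}.$$
\end{lemma}

\noindent\emph{Proof.} Put $\Lambda=n\lambda_Y((z+w)/n)$. We may assume $\Lambda<\infty$. Then $\operatorname{ess\,sup}Y\ge(z+w)/n$, and in particular $n\ge z+w$. Let $s=(z+1)/n$. If $\EE Y\ge s$, Feige's inequality for the variables $1-Y_i$ gives the lower bound $1/13$, which suffices.

Otherwise choose $t>0$ with $K'(t)=s$. Put $\ell_i=tY_i-K(t)$ and $U=\sum_i\ell_i$, and define the conjugate measure by $d\QQ=e^Ud\PP$. Under $\QQ$, the $Y_i$ are i.i.d.\ with mean $s$. Set
$$H=\EE_\QQ U=t(z+1)-nK(t)\ge0,\qquad v=w-1,\qquad b=2+t+H/z.$$
The definition of $\lambda_Y$ gives
\begin{equation}\label{HL}
H+tv\le\Lambda.
\end{equation}
Moreover $\{\sum_iY_i>z\}=\{U>H-t\}$, so Feige's inequality under $\QQ$ gives
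\begin{equation}\label{q1}
\QQ(U>H-t)\ge1/13.
\end{equation}

We have $\ell_i\le t-K(t)\le t+H/n\le b-2$ and $\EE_\QQ e^{-\ell_i}=1$. By (\ref{elem}), $\EE_\QQ\ell_i^2\le bH/n$. Hence $\mathrm{Var}_\QQ U\le bH\le b^2z$, and Cantelli's inequality yields
\begin{equation}\label{q2}
\QQ(U\le H+b)\ge1/(1+z).
\end{equation}
From $e^u\le1+u+u^2$ for $u\le1$, and from Jensen's inequality, we also get
\begin{equation}\label{mgf}
\EE_\QQ e^{\ell_i/b}\le e^{2H/(nb)},\qquad\EE_\QQ e^{-\ell_i/b}\le1.
\end{equation}

We now pass from (\ref{q1}) and (\ref{q2}) to a bound for a short interval. Divide $\{1,\dots,n\}$ into $m=\lceil z\rceil$ blocks, each of size at most $2n/z$. Take two independent samples, each with the law of $(Y_i)$ under $\QQ$, and keep the letter $\QQ$ for their joint law. Let $U_j$ be the value of $U$ when the first $j$ blocks come from the second sample and the others from the first. Each $U_j$ has the law of $U$, and $U_0$ and $U_m$ are independent. By (\ref{mgf}),
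$$\EE_\QQ e^{(U_j-U_{j-1})/b}\le e^{4H/(zb)}\le e^4,$$
and therefore
$$\QQ\Big(\max_{1\le j\le m}(U_j-U_{j-1})>vb\Big)\le(1+z)e^{4-v}\le\frac1{26(1+z)}.$$
By (\ref{q1}) and (\ref{q2}), the following three statements thus hold together with probability at least $1/(26(1+z))$: $U_0\le H+b$, $U_m>H-t$, and no increment exceeds $vb$. In that case the first $U_j$ above $H-t$ is at most $H+vb$. A union bound over $j=0,\dots,m$ gives
$$\QQ(H-t<U\le H+vb)\ge\frac1{26(1+z)(2+z)}\ge e^{-w}.$$
Returning to $\PP$, we obtain $\PP(U>H-t)\ge e^{-H-vb-w}$. Finally, (\ref{HL}) gives $H+vb\le\Lambda+2w+w\Lambda/z$. \hfill\qed

\medskip
\noindent\emph{Proof of Theorem \ref{th2}.} Chernoff's inequality and the monotonicity of $\lambda$ give, for $y>0$,
$$p(y)\le\exp\Big\{-(n-d)\lambda\Big(\frac y{n-d}\Big)\Big\}\le\exp\Big\{-(n-d)\lambda\Big(\frac yn\Big)\Big\}.$$
Apply Theorem \ref{th1} with $\varepsilon=d/z$ and $k=\lceil z/d\rceil$. Then $(1-\varepsilon)z-d=z-2d$ and $(1-1/k)(1-d/n)\ge1-2d/z$. The prefactor is at most $(2C_\beta z^2/d^2)^d$. Since $z/d\ge3$, this gives (\ref{up}) with a new constant $C_\beta$.

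By (\ref{var}), $\PP(W_n\ge x)\ge\PP(Z(\theta)>z)$ for every $\theta\in\Theta$. Apply Lemma \ref{rev} to $Y=\psi(\ip{\theta}{\xi_1})$ and optimize over $\theta$ to get (\ref{low}). \hfill\qed

\medskip
It remains to control the dependence of $\lambda$ on its argument.

\begin{lemma}\label{lip}
Let $\beta=2$ and $s_0\in(0,1)$. There are constants $\tau_0,C>0$, depending only on $s_0$, such that for every law on $\RR^d$,
$$\lambda((1+\tau)s)\le\lambda(s)+C\tau\big(\lambda(s)+s\big),\qquad0<s\le s_0,\quad0<\tau\le\tau_0.$$
\end{lemma}

\noindent\emph{Proof.} Let $P$ be the law of $\xi_1$, and let $\mathcal H(Q)$ be the relative entropy of a law $Q$ with respect to $P$. For a measurable function $Y\le1$,
$$\lambda_Y(s)=\inf\{\mathcal H(Q):\EE_QY\ge s\}.$$
Indeed, Jensen's inequality gives $\mathcal H(Q)\ge t\EE_QY-K(t)$. If $\lambda_Y(s)$ is finite, the value is attained by $P$ when $\EE Y\ge s$, by an exponential tilt when $\EE Y<s<\operatorname{ess\,sup}Y$, and by $P(\,\cdot\,|\,Y=s)$ when $s=\operatorname{ess\,sup}Y$.

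Take $Y=2u-u^2$ with $u=\ip{\theta}{\cdot}$, and optimize over the scale of $\theta$. This gives
\begin{equation}\label{ent}
\lambda(s)=\inf\big\{\mathcal H(Q):\ \theta\in\Theta,\ \EE_Qu^2<\infty,\ \EE_Qu>0,\ R(Q)\ge s\big\},
\end{equation}
where $R(Q)=(\EE_Qu)^2/\EE_Qu^2$.

Put $\gamma=(1-s_0)/18$ and $\tau_0=\gamma^2/256$. Let $(Q,\theta)$ be admissible in (\ref{ent}), with $H=\mathcal H(Q)<\infty$ and $\rho=R(Q)$. It suffices to find a law that is admissible at level $(1+\tau)s$ and has entropy at most $H+C\tau(H+s)$. We may assume $\rho<(1+\tau)s$, so that $\rho\le2s$ and $1-\rho\ge9\gamma$. Rescale $\theta$ so that $\EE_Qu=\EE_Qu^2=\rho$.

\emph{Step 1: a direction of perturbation.} Let $g_1=u\one\{|u|\le2\}$, $g_2=\one\{|u|>2\}$ and $\nu=\EE_Q[u^2g_2]$. Since $\EE_Qg_1\le\rho+\nu/2$ and $\EE_Qg_2\le\nu/4$,
$$\mathrm{Cov}_Q(u,g_1)\ge\rho(1-\rho)-\tfrac32\nu,\qquad\mathrm{Cov}_Q(u^2,g_2)\ge\tfrac34\nu.$$
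So one of these covariances is at least $\rho(1-\rho)/3\ge3\gamma\rho$. For the corresponding index $i$, put
$$h=g_i-\EE_Qg_i,\qquad a=\EE_Q[uh]/\rho,\qquad b=\EE_Q[u^2h]/\rho.$$
Then $|h|\le4$, $\EE_Qh^2\le\rho$, $|a|\le1$, $|b|\le4$ and $\max(a,b)\ge3\gamma$.

For $|v|\le1/8$, define a probability law by $dQ_v=(1+vh)\,dQ$. It satisfies $\EE_{Q_v}u>0$ and
\begin{equation}\label{Rv}
\frac{R(Q_v)}\rho=\frac{(1+va)^2}{1+vb}=1+v(2a-b)+\frac{v^2(a-b)^2}{1+vb}.
\end{equation}

\emph{Step 2: its entropy cost.} Let $\ell=\ln(dQ/dP)$ and $\mu=\EE_Q[h\ell]$. Since $\EE_Qe^{-\ell}\le1$, inequality (\ref{elem}) gives $\EE_Q[\ell^2/(2+\ell^+)]\le H$. Use $|h\ell|\le h^2+\ell^2/4$ on $\{\ell\le2\}$, and $|h\ell|\le4\ell\le8\ell^2/(2+\ell)$ on $\{\ell>2\}$. This shows that $|\mu|\le\rho+8H$. From $\ln(1+vh)\le vh$, we obtain
\begin{equation}\label{Hv}
\mathcal H(Q_v)=\EE_Q\big[(1+vh)(\ell+\ln(1+vh))\big]\le H+\mu v+\rho v^2.
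\end{equation}

\emph{Step 3: the choice of $v$.} Suppose first that $|2a-b|\ge\gamma^2/32$. Take $v=\tau/(2a-b)$, so that $|v|\le32\tau/\gamma^2\le1/8$. By (\ref{Rv}) and (\ref{Hv}),
$$R(Q_v)\ge(1+\tau)\rho,\qquad\mathcal H(Q_v)\le H+|v|(2\rho+8H),$$
as required.

Suppose now that $|2a-b|<\gamma^2/32$. Then $a\ge\gamma$. The equation $(1+va)^2=(1+\tau)(1+vb)$ can be written as
$$a^2v^2+\big(2a-(1+\tau)b\big)v-\tau=0.$$
Its roots $v_-<0<v_+$ satisfy $|v_-v_+|=\tau/a^2$ and
$$|v_\pm|\le\frac{|2a-b|+4\tau}{a^2}+\frac{\sqrt\tau}a\le\frac1{32}+\frac1{64}+\frac1{16}<\frac18.$$
Thus $R(Q_{v_\pm})=(1+\tau)\rho$. Average (\ref{Hv}) over the mean-zero distribution on $\{v_-,v_+\}$, whose second moment is $|v_-v_+|$. It follows that one of the two laws has entropy at most $H+\rho\tau/\gamma^2$. \hfill\qed

\medskip
\noindent\emph{Proof of Theorem \ref{th3}.} Put $z=x^2$. The constants below depend only on $s_0$. If $z/d$ is large enough, both $2d/(z-2d)$ and $w/z$ are at most $\tau_0$. Lemma \ref{lip} and the monotonicity of $\lambda$ then give
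$$n\lambda\Big(\frac{z-2d}n\Big)\ge L-C\frac dz(L+z),\qquad n\lambda\Big(\frac{z+w}n\Big)\le L+C\frac wz(L+z).$$
Substituting in (\ref{up}) and (\ref{low}), we obtain
$$-C\Big(1+\frac Lz\Big)\ln z\ \le\ \ln\PP(W_n\ge x)+L\ \le\ Cd\Big(\frac Lz+\ln\frac zd\Big).$$
The function $v\mapsto v\ln(z/v)$ increases on $[1,z/e]$, so $\ln z\le d\ln(z/d)$. This proves (\ref{two}). \hfill\qed

\medskip
\noindent\emph{Proof of Corollary \ref{co1}.} For (i), apply Theorem \ref{th2} with $z=sn$. The quantities $d_n$, $w$ and $d_n\ln(z/d_n)$ are all $o(n)$. Hence, for every small $\delta>0$, all limit points of $-n^{-1}\ln\PP(W_n^q\ge sn)$ lie between $\lambda_\infty(s-\delta)$ and $\lambda_\infty(s+\delta)$. Now let $\delta\to0$.

The first claim of (ii) follows from (\ref{two}), because $d_n\ln(x_n^2/d_n)=o(x_n^2)$. For a symmetric law and $u=\ip{\theta}{\xi_1}$, we have $\EE e^{\psi(u)/2}=\EE[e^{-u^2/2}\cosh u]\le1$. Taking $t=1/2$ in (\ref{rate}) gives $\lambda_n(s)\ge s/2$, which proves the second claim. \hfill\qed

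\medskip
\noindent\emph{Proof of Theorem \ref{th4}.} Put $x^2=ny^2/(n+y^2-1)$. For $n\ge2$ and $1\le y^2\le An$,
$$\frac{y^2}{1+A}\le x^2\le y^2\qquad\text{and}\qquad\frac{x^2}n\le\frac{2A}{1+2A}.$$
The result follows from (\ref{efron}) and Theorem \ref{th3} with $s_0=2A/(1+2A)$. \hfill\qed

\end{document}
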